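# On the Rank of the Iterates of Stochastic Gradient Descent for Trace-Constrained Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Garber (2020) proved that projected Stochastic Gradient Descent (SGD) over the spectrahedron has low-rank iterates, given an eigen-gap, a warm start and large mini-batches. We ask how large the rank becomes when all three are missing, and determine its worst-case order. Suppose that the stochastic gradients have rank at most $s$ and norm at most $G$, and that the objective decreases with slope $\gamma>0$ once the trace constraint is lifted. Then with high probability, from any starting point and after a dimension-free burn-in, every iterate $X_t$ has rank $O(s(G/\gamma)^2\log t)$. This holds over the trace-norm ball, and over the spectrahedron after subtracting a multiple of the identity, a correction that is necessary. It covers nonsmooth objectives with single samples, and smooth objectives with any batch size. Exact projections therefore take time and memory linear in the side length of the matrix. A matching lower bound holds even with an eigen-gap and initialization at the optimum, for all batch sizes up to order $(G/\gamma)^2\log t$.

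## 1 Introduction

Convex relaxations of low-rank matrix problems commonly take the form

$$\min_{X\in\mathcal X}f(X),\tag{1}$$

where $f$ is a real-valued convex function on a space of matrices and $\mathcal X$ constrains the trace or the trace norm. We treat the two standard choices of $\mathcal X$ together. To each we attach the cone $\mathcal K$ that remains when this constraint is lifted, and a notion of rank $\rho$.

| | $\mathcal X$ | $\mathcal K$ | $\rho(X)$ |
|---|---|---|---|
| spectrahedron | $\{X\in\mathbb S^n: X\succeq0,\ \operatorname{Tr}X=1\}$ | $\{X\succeq 0\}$ | $\min_{c\in\mathbb R}\operatorname{rank}(X-cI)$ |
| trace-norm ball | $\{X\in\mathbb R^{n'\times n}:\lVert X\rVert_*\le1\}$, $n'\le n$ | $\mathbb R^{n'\times n}$ | $\operatorname{rank}(X)$ |

In both cases $X$ can be stored using $O(n(1+\rho(X)))$ numbers. We write $X^*$ for an optimal solution, $f^*$ for its value, $\Pi$ for Euclidean projection, and $A\bullet B=\operatorname{Tr}(AB^\top)$.

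The objective is accessed through an oracle that uses fresh randomness on each call. Given $X\in\mathcal X$, it returns a matrix $\widehat\nabla$ with

$$\text{i. }\ \mathbb E[\widehat\nabla\mid X]=\nabla f(X),\qquad\text{ii. }\ \|\widehat\nabla\|_F\le G,\qquad\text{iii. }\ \operatorname{rank}(\widehat\nabla)\le s.$$

If $f$ is nonsmooth, $\nabla f(X)$ stands for a subgradient. Condition iii holds with $s=1$ in multiclass and bilinear prediction, phase retrieval and PCA. We study the usual method, with no truncation.

> **Algorithm 1** (Projected SGD)
>
> Input: $X_1\in\mathcal X$, batch size $L$, step sizes $(\eta_t)$.
>
> For $t=1,2,\dots$: let $\widehat\nabla_t$ be the average of $L$ oracle answers at $X_t$, and set $X_{t+1}=\Pi_{\mathcal X}[X_t-\eta_t\widehat\nabla_t]$.

The projection has a well-known form (see [9, 10]).

**Lemma 1.** *If $Y=\sum_iy_iv_iv_i^\top$ is an eigendecomposition, the projection of $Y$ onto the spectrahedron is $\sum_i(y_i-\theta)_+v_iv_i^\top$, where $\theta\in\mathbb R$ solves $\sum_i(y_i-\theta)_+=1$. If $\|Y\|_*>1$, the projection onto the trace-norm ball applies the same rule to the singular values, with $\theta>0$.*

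**Observation 1.** *Let $k=\rho(X_t)+sL$. Then $\rho(X_{t+1})\le k$. Given $X_t$ and the oracle answers in factored form, $X_{t+1}$ can be computed with $O(nk^2)$ operations and $O(nk)$ memory, counting a $k\times k$ spectral decomposition as $O(k^3)$.*

Indeed, on the spectrahedron $X_t-\eta_t\widehat\nabla_t$ acts as a scalar outside a known subspace of dimension at most $k$. It suffices to diagonalize it on that subspace, and the projection maps equal eigenvalues to equal eigenvalues. The ball is handled in the same way.

The cost of SGD is thus governed by $\rho(X_t)$. Garber [10] proved that for smooth $f$ over the spectrahedron, with probability at least $1/2$, the first $T$ iterates have rank at most $r=\operatorname{rank}(X^*)$. His theorem needs an eigen-gap $\delta=\lambda_{n-r}(\nabla f(X^*))-\lambda_n(\nabla f(X^*))>0$ and a starting point close to $X^*$. It also needs batches of size at least of order $B^2r^2\delta^{-2}\log(nT)$, where $B$ bounds the spectral norm of the stochastic gradients.

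These hypotheses ensure that no superfluous component ever enters an iterate. Without them such components do enter, and Observation 1 allows them to accumulate until the rank is $n$. *Do they accumulate, or does SGD discard them by itself?* We show that it discards them whenever the trace constraint binds in the following sense.

**Assumption 1.** *One of the following holds.*

**(I)** *$f$ is $\beta$-smooth and $\gamma:=\|\Pi_{\mathcal K}[-\nabla f(X^*)]\|_F>0$. We put $\epsilon_0=\gamma^2/(16\beta)$, which is $\infty$ if $\beta=0$.*

**(II)** *Some $Z_0\in\mathcal K$ has $\epsilon_0:=f^*-f(Z_0)>0$. We put $\gamma=\epsilon_0/(1+\|Z_0\|_F)$. No smoothness is assumed. In this case we take $L=1$ and read $\beta$ as $0$ in all formulas.*

*In both cases the noise ratio is $\kappa:=G^2/\gamma^2$.*

Since $\|\nabla f(X^*)\|_F\le G$, we always have $\kappa\ge1$. Case (I) asks only that $\nabla f(X^*)$ be nonzero (ball) or have a negative eigenvalue (spectrahedron).

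Except in small dimension, this is weaker than an eigen-gap. From $\|\nabla f(X^*)\|_*\le\sqrt sG$ we get $\lambda_{n-r}(\nabla f(X^*))\le\sqrt sG/(n-r)$. Hence a gap $\delta$ gives $\gamma\ge\delta/2$ as soon as $n\ge r+2\sqrt sG/\delta$.

Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Under Assumption 1, run Algorithm 1 from any $X_1\in\mathcal X$ with*

$$\eta_t=\frac1{2\beta+G\sqrt{t/L}}.\tag{2}$$

*Fix $p\in(0,1)$ and let $\ell_t=\log(4t/p)$. With probability at least $1-p$:*

1. *$f(X_t)-f^*\le C\big(\beta/t+G\ell_t/\sqrt{Lt}\big)$ for all $t\ge2$;*
2. *$\rho(X_t)\le Cs\kappa\,\ell_t$ for all $t$ satisfying $t\ge C(1+\beta^2/\gamma^2)(1+\kappa\ell_t^2/L)$.*

*Moreover, $\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\,\rho(X_t)\le Cs\kappa$.*

The rank bounds involve neither $n$ nor $L$, and the algorithm does not need to know $\gamma$ or $r$. For $s=1$ and a gap $\delta$ as above, part 2 gives $O(B^2\delta^{-2}\ell_t)$. For constant $p$, this is at most the order of the number of rank-one terms in a *single* mini-batch of [10].

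**Corollary 1** (time and memory). *In case (II), start from a rank-one matrix. With probability at least $1-p$, SGD with exact projections reaches error $\epsilon$ using $\tilde O(G^2/\epsilon^2)$ oracle calls, $\tilde O(ns^2\kappa^2)$ further operations per iteration, and $\tilde O(ns\kappa)$ memory. The hidden logarithmic factors do not involve $n$.*

The proof is in Appendix C. As an example, let $f(X)=\mathbb E\,\phi(\tau a^\top Xb,y)$ on the ball, where $\|a\|,\|b\|\le1$ and $\phi$ is convex and $1$-Lipschitz in its first argument. If doubling the radius $\tau$ lowers the optimal risk by $\Delta>0$, then $s=1$ and $\kappa\le9\tau^2/\Delta^2$, for every data distribution.

Both rank bounds in Theorem 1 are tight.

**Theorem 2.** *Let $s\ge1$, $\kappa_0\ge24$ and $n\ge2s\kappa_0$. Over either feasible set of $n\times n$ matrices, there are a linear objective and an oracle satisfying i–iii and (I) with $\kappa\le\kappa_0$. The optimum $X^*$ is unique, has rank one, and has eigen-gap at least $G/(2\sqrt{\kappa_0})$. Started at $X_1=X^*$ with step sizes (2) and $\beta=0$, Algorithm 1 satisfies the following for all $T\ge T_0(\kappa_0)$.*

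1. *If $n\ge s\kappa_0\log T$ and $L\le\frac1{32}\kappa_0\log T$, then $\max_{T/2\le t\le T}\rho(X_t)\ge\frac1{128}s\kappa_0\log T$ with probability at least $1-2/T$.*
2. *If $L\le\kappa_0$, then $\mathbb E\,\rho(X_T)\ge cs\kappa_0$ for an absolute constant $c>0$.*
3. *On the spectrahedron with $L=1$, $\operatorname{rank}(X_T)=n$ with probability at least $1/10$.*

**Remark 1.** By part 1, mini-batching does not reduce the order of the worst-case peak rank until $L$ is of order $\kappa\log T$. Part 3 explains the definition of $\rho$. On the spectrahedron the iterates often have full rank, but all except a few of their eigenvalues coincide.

### 1.1 Related work

The closest work is [10], which builds on the local analysis of projected gradient methods in [9]. The latter also assumes a nonvanishing gradient on the trace-norm ball, but still needs a warm start whose radius depends on spectral gaps. Garber and Kaplan [11] prove a local result for a stochastic matrix exponentiated gradient method, again with a gap and mini-batches. Their iterates are low-rank plus a multiple of the identity by design. The results in [10, 11] do not need condition iii, and they work with the optimal rank $r$, which Theorem 2 rules out for small batches.

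For PCA, Arora, Cotter and Srebro [1] use factored updates like those of Observation 1. They report that the rank stays small in experiments and note that this is hard to quantify. Arora and Marinov [2] control the rank for mini-batched variants. For trace-norm regularization, Avron et al. [3] truncate the iterates heuristically, and the guarantees of Zhang et al. [18] involve an assumed bound on their rank. Galanti et al. [8] derive *approximate* low rank from low-rank gradients and weight decay. We know of no published bound on the exact rank of single-sample projected SGD for general convex objectives that improves on Observation 1.

Duchi and Ruan [5] show that projected SGD can fail forever to identify the active constraints. Our theorems measure the extent of this failure for Problem (1). The ratio $\kappa$ is a constrained analogue of the gradient noise scale of McCandlish et al. [15].

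Finally, part 1 of Theorem 1 is a last-iterate bound of the kind studied in [12, 14]. We use it as a tool and claim no novelty for it. We include a proof because we need $\log t$ and $\log(1/p)$ to enter additively.

## 2 Analysis

The proof has two main steps. Lemma 2 shows that when a projection has high rank, the trace constraint has had almost no effect on it. Since $\rho$ grows slowly, a high-rank iterate must be preceded by a long run of such projections. During that run the algorithm behaves like SGD over the cone $\mathcal K$, where there are nearby points with value below $f^*$ (Lemma 3). Lemma 7 shows that, unless the noise is atypical, the iterates would then reach values below $f^*$ themselves. This is impossible because they are feasible.

We make no attempt to optimize constants.

**Lemma 2.** *Let $X\in\mathcal X$ and $X^+=\Pi_{\mathcal X}[X-H]$, and suppose $k=\operatorname{rank}(X^+)\ge1$. Then there is a matrix $E$ with*

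$$X^+=\Pi_{\mathcal K}[X-H-E],\qquad\|E\|_F\le\|H\|_*/\sqrt k.$$

*Proof.* Let $Y=X-H$, with $y_i,v_i,\theta$ as in Lemma 1.

*The ball.* If $Y\in\mathcal X$, take $E=0$. Otherwise take $E=Y-X^+$. Its singular values are $\min\{y_i,\theta\}$, and $\|E\|_*=\|Y\|_*-1\le\|H\|_*$.

*The spectrahedron, $\theta\ge0$.* Take $E=\sum_i\min\{(y_i)_+,\theta\}v_iv_i^\top$. The positive part of $Y-E$, which is its projection onto $\mathcal K$, equals $X^+$. If $P$ projects onto the positive eigenspace of $Y$, then

$$\|E\|_*=\sum_i(y_i)_+-1=P\bullet X-P\bullet H-1\le\|H\|_*.$$

*The spectrahedron, $\theta<0$.* Take $E=\theta\sum_{y_i>\theta}v_iv_i^\top$. The omitted eigenvalues are negative, so the positive part of $Y-E$ is again $X^+$, and

$$\|E\|_*=-k\theta=1-\sum_{y_i>\theta}y_i\le1-\operatorname{Tr}Y=\operatorname{Tr}H\le\|H\|_*.$$

Whenever $E\neq0$, all its singular values are at most $|\theta|$, and at least $k$ of them equal $|\theta|$. Hence $|\theta|\le\|E\|_*/k$ and $\|E\|_F^2\le|\theta|\,\|E\|_*\le\|H\|_*^2/k$. ∎

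**Lemma 3.** *Let $0<\epsilon\le\epsilon_0$ and $R=4\epsilon/\gamma$. There is a continuous map $X\mapsto Z$ from $\mathcal X$ to $\mathcal K$ such that $\|Z-X\|_F\le R$, and such that $f(X)\le f^*+\epsilon$ implies $f(Z)\le f^*-\epsilon$.*

*Proof.* In case (II), take $Z=X+h(Z_0-X)$ with $h=2\epsilon/(\epsilon+\epsilon_0)\le1$. Then $\|Z-X\|_F\le2\epsilon/\gamma$. If $f(X)\le f^*+\epsilon$, convexity gives $f(Z)-f^*\le(1-h)\epsilon-h\epsilon_0=-\epsilon$.

In case (I), take $Z=X+RU$ with $U=\Pi_{\mathcal K}[-\nabla f(X^*)]/\gamma$. Then $U\in\mathcal K$, $\|U\|_F=1$ and $\nabla f(X^*)\bullet U=-\gamma$. Suppose $f(X)\le f^*+\epsilon$. The standard inequality for smooth convex functions and the optimality of $X^*$ give

$$\|\nabla f(X)-\nabla f(X^*)\|_F^2\le2\beta\big(f(X)-f^*-\nabla f(X^*)\bullet(X-X^*)\big)\le2\beta\epsilon.$$

Therefore

$$f(Z)-f^*\le\epsilon-\gamma R+R\sqrt{2\beta\epsilon}+\tfrac\beta2R^2\le2\epsilon-\gamma R+\beta R^2=-2\epsilon+\frac{16\beta\epsilon^2}{\gamma^2}\le-\epsilon.\qquad∎$$

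We next record three facts about SGD, proved in Appendices A and B. Let $\mathcal F_t$ be generated by the oracle answers before iteration $t$. Put

$$\sigma=G/\sqrt L,\qquad\xi_t=\widehat\nabla_t-\nabla f(X_t),\qquad V_t=f(X_t)-f^*.$$

Let $Q_t=\|\xi_t\|_F^2$ in case (I) and $Q_t=8G^2$ in case (II). Note that $\eta_b\le\eta_t\le\sqrt2\,\eta_b$ for $b/2\le t\le b$.

**Lemma 4.** *If $X_{t+1}=\Pi_{\mathcal K}[X_t-\eta_t\widehat\nabla_t-E]$ and $Z\in\mathcal K$, then*

$$\begin{aligned}\eta_t\big(f(X_{t+1})-f(Z)\big)\le{}&\tfrac12\|X_t-Z\|_F^2-\tfrac12\|X_{t+1}-Z\|_F^2\\&+\eta_t\,\xi_t\bullet(Z-X_t)+\eta_t^2Q_t+\|E\|_F\|X_{t+1}-Z\|_F.\end{aligned}$$

*For $Z\in\mathcal X$ the inequality always holds without the last term.*

**Lemma 5.** *Let $U_t$ be $\mathcal F_t$-measurable matrices and let $q_t\in[0,1]$ be deterministic. Fix $a\ge1$ and $u>0$. With probability at least $1-e^{-u}$, for all $j>a$,*

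$$\sum_{t=a}^{j-1}(\xi_t\bullet U_t+q_tQ_t)\le\sum_{t=a}^{j-1}\Big(\frac{\|U_t\|_F^2}{48}+24\sigma^2q_t\Big)+48\sigma^2u.$$

**Lemma 6.** *For $b\ge2$ and $u>0$, with probability at least $1-e^{-u}$,*

$$V_b\le\frac{12}{b\eta_b}+68\sigma^2\eta_b(1+\log b+u).$$

The following tail bound is the core of the argument.

**Lemma 7.** *Let $K=2^{13}s\kappa$. Let $m\ge1$ and $b\ge2m$ be integers such that $\epsilon:=\eta_b\gamma^2m/32\le\epsilon_0$. Then*

$$\Pr\big(\rho(X_b)\ge K+sL(m-1)\big)\le\Pr(V_{b-m}>\epsilon)+2\exp\Big(-\frac{mL}{2^{16}\kappa}\Big).$$

*Proof.* Write $a=b-m$, $\eta=\eta_b$ and $R=4\epsilon/\gamma=\eta\gamma m/8$. Let $Z$ be the point that Lemma 3 assigns to $X_a$. It is $\mathcal F_a$-measurable. Put $d_t=\|X_t-Z\|_F$, so that $d_a\le R$.

We first control the noise. Let $M=2\eta^2m$ and apply Lemma 5 with

$$U_t=\frac{\eta_t}M(Z-X_t)\mathbf 1\{d_t\le2R\},\qquad q_t=\frac{\eta_t^2}M,\qquad u=\frac{R^2}{576\sigma^2\eta^2m}-\frac12.$$

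Here $u=mL/(36864\kappa)-1/2$, so $e^{-u}\le2\exp(-2^{-16}mL/\kappa)$. If $u\le0$ the lemma is trivial. Otherwise, after multiplying by $M$, we get with probability at least $1-e^{-u}$ that for all $a<j\le b$,

$$\sum_{t=a}^{j-1}\Big(\eta_t\,\xi_t\bullet(Z-X_t)\mathbf 1\{d_t\le2R\}+\eta_t^2Q_t\Big)\le\frac{R^2}{12}+48\sigma^2\eta^2m(1+2u)=\frac{R^2}4.\tag{3}$$

It remains to show that (3), $V_a\le\epsilon$ and $\rho(X_b)\ge K+sL(m-1)$ cannot hold together. Suppose they do.

By Observation 1, $\operatorname{rank}(X_{t+1})\ge\rho(X_{t+1})\ge K$ for all $a\le t<b$. Each oracle answer has trace norm at most $\sqrt sG$, and hence so does their average $\widehat\nabla_t$. Lemma 2 thus gives $X_{t+1}=\Pi_{\mathcal K}[X_t-\eta_t\widehat\nabla_t-E_t]$ with

$$\|E_t\|_F\le\frac{\sqrt2\,\eta\sqrt s\,G}{\sqrt K}=\frac{\eta\gamma}{64}=\frac R{8m}.$$

Since $X_{t+1}$ is feasible and $V_a\le\epsilon$, we also have $f(X_{t+1})-f(Z)\ge\epsilon$.

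Let $a<j\le b$ and assume $d_a,\dots,d_{j-1}\le2R$. Summing Lemma 4 over $a\le t<j$ and using (3),

$$(j-a)\eta\epsilon+\frac{d_j^2}2\le\frac{R^2}2+\frac{R^2}4+\frac R8\max\{2R,d_j\}.\tag{4}$$

If $d_j>2R$, then $d_j^2/2-Rd_j/8>7R^2/4$, which contradicts (4). By induction, $d_j\le2R$ for all $a\le j\le b$. Now (4) with $j=b$ gives $m\eta\epsilon\le R^2$. But $m\eta\epsilon=2R^2$, a contradiction. ∎

*Proof of Theorem 1.* We have $1+\log t\le\ell_t$ and $\sigma^2\eta_t\le\sigma/\sqrt t$. By Lemma 6 with $u=2\ell_t$, the bound in part 1 fails at time $t$ with probability at most $e^{-2\ell_t}$.

For part 2, let $b$ satisfy the burn-in condition with $C$ sufficiently large, and take

$$m=\Big\lceil\frac12+\frac{2^{17}\kappa\ell_b}L\Big\rceil.$$

Then $b\ge4m$. The value of $\epsilon$ in Lemma 7 satisfies

$$\eta_b\Big(\frac{\gamma^2}{64}+2^{12}\sigma^2\ell_b\Big)\le\epsilon\le\frac3{64}\eta_b\gamma^2+\frac{2^{12}\sigma\ell_b}{\sqrt b}.\tag{5}$$

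We check that $\epsilon\le\epsilon_0$.

- In case (I) with $\beta>0$, the first term on the right of (5) is at most $\gamma^2/(32\beta)$ because $\eta_b\le1/(2\beta)$. So is the second, once $b\ge2^{34}(\beta^2/\gamma^2)\kappa\ell_b^2/L$.
- In case (II), $\gamma\le G=\sigma$ gives $\epsilon\le2^{13}G\ell_b/\sqrt b$. This is at most $\gamma\le\epsilon_0$ once $b\ge2^{26}\kappa\ell_b^2$.

Next apply Lemma 6 at time $b-m\ge b/2$ with $u=2\ell_b$. Except with probability $e^{-2\ell_b}$,

$$V_{b-m}\le\frac{24}{b\eta_b}+289\sigma^2\eta_b\ell_b\le\eta_b\Big(\frac{192\beta^2}b+337\sigma^2\ell_b\Big)\le\epsilon.$$

The middle step uses $\eta_b^{-2}\le8\beta^2+2\sigma^2b$. The last uses (5) and $b\ge2^{14}\beta^2/\gamma^2$.

Since $\lceil\frac12+x\rceil-1\le2x$ for $x\ge0$, Lemma 7 shows that, except with probability $3e^{-2\ell_b}$,

$$\rho(X_b)<K+sL(m-1)\le2^{19}s\kappa\ell_b.$$

The total failure probability of parts 1 and 2 is at most $4\sum_te^{-2\ell_t}\le p$.

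For the average rank, note that

$$\rho(X_b)\le K+sL\sum_{m=1}^n\mathbf 1\{\rho(X_b)\ge K+sL(m-1)\}.$$

For all but finitely many $b$, Lemma 7 applies to every $m\le n$. Its exponential terms sum over $m$ to at most $2^{17}\kappa/L$. As $\eta_b\ge\eta_T$ for $b\le T$, its other terms sum over $m$ and $b\le T$ to at most

$$\sum_{a\le T}\sum_{m\ge1}\Pr\Big(V_a>\frac{\eta_T\gamma^2m}{32}\Big)\le\frac{32}{\eta_T\gamma^2}\sum_{a\le T}\mathbb EV_a.$$

Take $Z=X^*$ in Lemma 4, divide by $\eta_t$ and sum. Since $\mathcal X$ has diameter at most $2$ and $\mathbb EQ_t\le8\sigma^2$, we get $\sum_{a\le T}\mathbb EV_a\le V_1+2/\eta_T+16\sigma\sqrt T$. Finally $1/\eta_T\sim\sigma\sqrt T$ and $L\sigma^2/\gamma^2=\kappa$. The limit superior is therefore at most $(2^{13}+2^{17}+576)s\kappa$. ∎

## 3 A Matching Lower Bound

In our construction, noise in one direction drives a biased random walk. While this walk makes an excursion against its drift, the projection removes nothing and small components pile up. The longest such excursion in $T$ steps lasts about $\kappa_0\log T$ samples, as in the law of Erdős and Rényi [7].

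*Proof of Theorem 2.* Let $\alpha=2/\sqrt{\kappa_0}\le1/2$ and $\zeta=\alpha/(8n)$. The oracle ignores the query. It draws a label $z\in\{-1,+1,0\}$ with respective probabilities $\frac{1+\alpha}4,\frac{1-\alpha}4,\frac12$, and returns

$$\widehat\nabla=zG\,e_1e_1^\top\ \text{ if }z\ne0,\qquad\widehat\nabla=-\frac{\zeta G}s\sum_{i=1}^su_iu_i^\top\ \text{ if }z=0.$$

The $u_i$ are independent uniform unit vectors in $e_1^\perp$. The objective is $f(X)=\mathbb E[\widehat\nabla]\bullet X$, where

$$\mathbb E[\widehat\nabla]=-\frac{\alpha G}2e_1e_1^\top-\frac{\zeta G}{2(n-1)}(I-e_1e_1^\top).$$

Thus $X^*=e_1e_1^\top$, the eigen-gap is at least $\alpha G/4$, and $\gamma\ge\alpha G/2$, so that $\kappa\le\kappa_0$.

By Lemma 1, every iterate has the form $X_t=\operatorname{diag}(x_t,W_t)$ with $W_t\succeq0$. Since $\operatorname{Tr}W_t\le1-x_t$, we have $V_t\ge\frac{\alpha G}4(1-x_t)$. By Lemma 6 with $u=2\log T$, for large $T$ the event

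$$\mathcal G=\{x_t\ge1/2\text{ for all }T/2\le t\le T\}$$

has probability at least $1-1/T$.

**An excursion.** Consider a block of $2m$ iterations, leading from time $t_0\ge T/2$ to time $b=t_0+2m\le T$. Put $N=mL$ and assume

$$24\le N\le\min\{\kappa_0\log T,\ n/s\}.$$

Let $M_j$ be the sum of the first $j$ of the $2N$ labels in the block. Let $\mathcal A$ be the event that $M_j\ge1$ for all $N\le j\le2N$, and that at least $N/4$ of the last $N$ labels are zero. We claim that

$$\Pr(\mathcal A)\ge e^{-2\alpha^2N}/256.\tag{6}$$

Let $\Pr_0$ be the law of the labels when $\alpha=0$, and let $M_N'$ be an independent copy of $M_N$. Under $\Pr_0$, the drop $\max_{N\le j\le 2N}(M_N-M_j)$ is independent of $M_N$. By the reflection principle it is stochastically dominated by $|M_N'|$. So the first requirement of $\mathcal A$ has probability at least

$$\Pr\nolimits_0(M_N>|M'_N|)=\tfrac14\Pr\nolimits_0(|M_N|\ne|M'_N|)\ge\tfrac18,$$

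since the two parities are independent and uniform. By Hoeffding's inequality, the second requirement fails with probability at most $e^{-N/8}<1/16$. Hence $\Pr_0(\mathcal A)\ge1/16$. Applying Cauchy–Schwarz to the likelihood ratio gives

$$\Pr\nolimits_0(\mathcal A)^2\le\Pr(\mathcal A)\Big(\frac12+\frac1{2(1-\alpha^2)}\Big)^{2N}\le\Pr(\mathcal A)\,e^{2\alpha^2N},$$

which proves (6).

**The iterates during an excursion.** Work on $\mathcal A\cap\mathcal G$, and let $S_t=\sum_{j=t_0}^{t-1}\eta_j\operatorname{Tr}\widehat\nabla_j$. Within the block, $1\le\eta_j/\eta_b\le1+2m/T$. So for large $T$,

$$\Big|\frac{LS_t}{\eta_bG}-M_{L(t-t_0)}\Big|\le\frac{4N^2}T+3N\zeta<1.$$

Therefore $S_t>0=S_{t_0}$ for $t_0+m\le t\le b$. The first minimizer $a$ of $S$ on $[t_0,b]$ thus satisfies $a<t_0+m$.

Let $\chi=1$ for the spectrahedron and $\chi=0$ for the ball. We show by induction that for $a\le t\le b$,

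$$X_t=X_a-\sum_{j=a}^{t-1}\eta_j\widehat\nabla_j+\chi\,\frac{S_t-S_a}nI.\tag{7}$$

Assume (7) at time $t<b$, and let $\tilde X$ be its right side at time $t+1$. The lower block of $\tilde X$ is a sum of positive semidefinite matrices. Its first entry is at least $x_t-2\eta_tG$, which is nonnegative for large $T$. Its trace equals $1$ if $\chi=1$, and is at most $1$ if $\chi=0$. So $\tilde X\in\mathcal X$.

For the ball, $\tilde X=X_t-\eta_t\widehat\nabla_t$. For the spectrahedron, $\tilde X$ is the projection of that matrix onto the hyperplane $\{\operatorname{Tr}X=1\}$, which contains $\mathcal X$. In both cases $X_{t+1}=\tilde X$, which proves (7).

**The rank.** By (7), up to a multiple of the identity when $\chi=1$,

$$W_b=W_a+\sum_{i=1}^kc_iu_iu_i^\top,\qquad k\ge sN/4,\quad c_i>0.$$

The labels determine $a$, $k$ and the $c_i$. Conditionally on the labels and on $W_a$, the vectors $u_i$ remain independent and uniform. For the ball, this gives $\rho(X_b)\ge\min\{k,n-1\}$ almost surely.

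For the spectrahedron we use the following fact. Let $A$ be symmetric with largest eigenvalue multiplicity $\mu$, let $c>0$, and let $u$ have a nonzero component in every eigenspace of $A$. Then all multiplicities of $A+cuu^\top$ are at most $\max\{\mu-1,1\}$.

To see this, note that an eigenvector $v$ with eigenvalue $\lambda$ satisfies $(A-\lambda I)v=-c(u^\top v)u$. If $\lambda$ is not an eigenvalue of $A$, this determines $v$ up to scale. If it is, projecting onto $\ker(A-\lambda I)$ gives $u^\top v=0$, so $v\in\ker(A-\lambda I)\cap u^\perp$.

Applying the fact $k$ times, almost surely all multiplicities of $W_b$ are at most $\max\{n-1-k,1\}$. For both feasible sets we conclude that

$$\rho(X_b)\ge\min\{k,n-2\}\ge sN/4\quad\text{almost surely on }\mathcal A\cap\mathcal G.\tag{8}$$

**Conclusion.** For part 1, take $m=\lfloor\kappa_0\log T/(16L)\rfloor$, so that $\frac1{32}\kappa_0\log T\le N\le\frac1{16}\kappa_0\log T$. By (6), $\Pr(\mathcal A)\ge T^{-1/2}/256$. The interval $[T/2,T]$ contains at least $T/(5N)$ disjoint blocks, and their events are independent. For large $T$, one of them occurs with probability at least $1-1/T$, and (8) applies.

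For part 2, take $m=\lceil\kappa_0/L\rceil$ and $b=T$. Then $\kappa_0\le N\le2\kappa_0$ and $\Pr(\mathcal A\cap\mathcal G)\ge e^{-16}/256-1/T$, and (8) applies again.

For part 3, the label at time $T-1$ equals $+1$ with probability at least $1/8$. On $\mathcal G$, this gives $X_T=X_{T-1}-\eta_{T-1}G(e_1e_1^\top-I/n)\succ0$. ∎

## 4 Discussion

With low-rank stochastic gradients and a binding trace constraint, SGD limits its own rank. In the worst case the rank is of order $s\kappa$ on average and $s\kappa\log T$ at its peak. The discussion in [10] asks for guarantees that hold with high probability and that gain the factor $\sqrt L$ from mini-batching. Theorem 1 provides both for such oracles, with a bound of order $s\kappa\ell_t$ on $\rho$ in place of rank $r$.

The bound is informative only when $s\kappa\log t\ll n$. This covers, for example, high-dimensional prediction with bounded features and a constraint of non-negligible cost. It does not cover entrywise matrix completion, where $\kappa$ is at least the number of observed entries.

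Our lower bound concentrates the noise in a single direction. We do not know whether a smaller bound holds when the noise is spread over many directions.

## A Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* This is the usual one-step inequality [13], with a perturbation. Let $D=X_{t+1}-X_t$. The optimality condition for the projection onto $\mathcal K$ gives

$$\eta_t\widehat\nabla_t\bullet(X_{t+1}-Z)\le\tfrac12\big(\|X_t-Z\|_F^2-\|X_{t+1}-Z\|_F^2-\|D\|_F^2\big)+E\bullet(Z-X_{t+1}).$$

For $Z\in\mathcal X$, the condition for the projection onto $\mathcal X$ gives the same inequality with $E=0$. Also,

$$f(X_{t+1})-f(Z)\le\nabla f(X_t)\bullet(X_{t+1}-Z)+\omega,$$

where $\omega=\frac\beta2\|D\|_F^2$ in case (I) and $\omega=2G\|D\|_F$ in case (II). After substituting $\nabla f(X_t)=\widehat\nabla_t-\xi_t$, it remains to check that

$$\eta_t\omega+\eta_t\|\xi_t\|_F\|D\|_F-\tfrac12\|D\|_F^2\le\eta_t^2Q_t.$$

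This follows by maximizing over $\|D\|_F$, using $\eta_t\beta\le1/2$ in case (I) and $\|\xi_t\|_F\le2G$ in case (II). ∎

*Proof of Lemma 5.* All expectations are conditional on $\mathcal F_t$. Hoeffding's lemma [4], applied to each of the $L$ answers, gives $\mathbb Ee^{\xi_t\bullet U}\le e^{\sigma^2\|U\|_F^2/2}$.

We also have $\mathbb Ee^{Q_t/(24\sigma^2)}\le2$. In case (II) the left side is $e^{1/3}$. In case (I) we use [16, Theorem 3.5]: a Hilbert-space martingale started at zero, with increments of norm at most $c_i$, reaches norm $x$ with probability at most $2\exp(-x^2/(2\sum_ic_i^2))$. With $c_i=2G/L$, this gives $\Pr(Q_t\ge x\mid\mathcal F_t)\le2e^{-x/(8\sigma^2)}$. The expectation is therefore at most $1+\int_1^\infty2y^{-3}\,dy=2$.

Let $\lambda=1/(48\sigma^2)$. By the Cauchy–Schwarz and Jensen inequalities,

$$\mathbb Ee^{\lambda(\xi_t\bullet U_t+q_tQ_t)}\le e^{\lambda^2\sigma^2\|U_t\|_F^2}\,2^{q_t/2}\le\exp\Big(\lambda\Big(\frac{\|U_t\|_F^2}{48}+24\sigma^2q_t\Big)\Big).$$

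Hence the exponential of $\lambda$ times the difference of the two sums in the lemma is a nonnegative supermartingale started at $1$. By the maximal inequality [6], it ever exceeds $e^u$ with probability at most $e^{-u}$. ∎

## B Proof of Lemma 6

We use the moving comparison point of Zamani and Glineur [17], which Liu and Zhou [14] adapted to stochastic gradients. Let $a=\lceil b/2\rceil$. For $a\le t<b$ define

$$w_t=\Big(\sum_{j=t}^{b-1}\eta_j\Big)^{-1},\qquad q_t=\eta_tw_t\in(0,1],\qquad Z_a=X^*,\qquad Z_{t+1}=(1-q_t)Z_t+q_tX_{t+1}.$$

Then $Z_t\in\mathcal X$ is $\mathcal F_t$-measurable, and $Z_b=X_b$ because $q_{b-1}=1$. By convexity, $f(Z_{t+1})-f(Z_t)\le q_t(f(X_{t+1})-f(Z_t))$.

Put $U_t=q_t(Z_t-X_t)/\eta_a$. Multiplying Lemma 4 for $Z=Z_t$ by $w_t$ and summing gives

$$V_b\le\sum_{t=a}^{b-1}\frac{w_t}2\big(\|X_t-Z_t\|_F^2-\|X_{t+1}-Z_t\|_F^2\big)+\eta_a\sum_{t=a}^{b-1}(\xi_t\bullet U_t+q_tQ_t).\tag{9}$$

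For $a<t<b$ we have $X_t-Z_t=\frac{w_{t-1}}{w_t}(X_t-Z_{t-1})$ and $\frac1{w_{t-1}}=\frac1{w_t}+\eta_{t-1}$. Since the step sizes decrease,

$$w_{t-1}\|X_t-Z_{t-1}\|_F^2=(w_t+\eta_{t-1}w_t^2)\|X_t-Z_t\|_F^2\ge w_t\|X_t-Z_t\|_F^2+\eta_a\|U_t\|_F^2.$$

Also $\eta_a\|U_a\|_F^2\le w_a\|X_a-X^*\|_F^2\le4w_a$. So the first sum in (9) is at most $4w_a-\frac{\eta_a}2\sum_{t=a}^{b-1}\|U_t\|_F^2$. This negative term absorbs the quadratic term of Lemma 5. Thus, with probability at least $1-e^{-u}$,

$$V_b\le4w_a+\eta_a\sigma^2\Big(24\sum_{t=a}^{b-1}q_t+48u\Big).$$

Finally, $b-a\ge b/3$ gives $w_a\le3/(b\eta_b)$, and $q_t\le\sqrt2/(b-t)$ gives $\sum_tq_t\le\sqrt2(1+\log b)$. Together with $\eta_a\le\sqrt2\,\eta_b$, these bounds prove the lemma. ∎

## C Proof of Corollary 1

Work on the event of Theorem 1. By part 1, $T=\tilde O(G^2/\epsilon^2)$ iterations suffice. If $t$ satisfies the burn-in condition, then $\rho(X_t)\le Cs\kappa\ell_t$. Otherwise $t<2C\kappa\ell_t^2$, and Observation 1 gives $\rho(X_t)\le st<2Cs\kappa\ell_t^2$. So $\rho(X_t)=O(s\kappa\ell_T^2)$ for every $t\le T$, and the time and memory bounds follow from Observation 1. ∎
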